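# A SHORT PROOF OF RANK AXIS RECOVERY VIA DIFFERENTIABLE RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank axis is a direction in an embedding space that sorts samples by an attribute. A recent theorem states that minimizing a Spearman-type loss on soft ranks recovers this direction almost surely under Gaussian noise. We give a short, elementary proof. One application of the rearrangement inequality shows that soft ranks are at least as close to population ranks as hard ranks are. The excess population loss is then a weighted probability of misordering a pair of samples, and an average over directions shows that this probability is positive for every wrong axis. The argument uses no quantile functions, comonotonicity theory or differentiation theorems, and needs only three of the six original assumptions. Consistency of the Fenchel–Young estimator without noise follows in a few more lines.

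## 1 INTRODUCTION

Pretrained embeddings carry information about order as well as similarity. Attributes such as age or crowd size can often be read off by sorting the projections of the embeddings onto one direction, called a *rank axis* (Sonthalia et al., 2025). Such a direction can be fitted by gradient methods once hard ranks are replaced by the soft ranks of Blondel et al. (2020b).

Anonymous (2027) justify this procedure statistically. Their main result, Theorem 3 in their paper, says that global minimizers of the squared soft-rank error converge almost surely to the true axis. Their Theorem 4 says the same for the Fenchel–Young loss when there is no noise. The first proof takes six lemmas and the second takes three more. Both compare sorted scores with a grid of population quantiles, and both identify the axis through comonotonicity and almost-everywhere differentiation. *How much of this machinery does recovery require?*

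We show that two consequences of a bound $K$ on the projected densities suffice. First, if $F$ is the distribution function of a score, then $Kx-F(x)$ is nondecreasing. By rearrangement, softening the ranks cannot increase their distance from the population ranks. Second, two different axes must order a random pair of samples differently with positive probability. Otherwise the density bound would force the harmonic series to converge.

This paper makes three contributions. (i) We prove Spearman consistency at full strength from these two observations, and remove three assumptions (Theorem 1). (ii) We deduce Fenchel–Young consistency without analyzing a second population loss (Theorem 2). (iii) We note that the same proof allows any noise distribution and any embedding distribution with a finite second moment and bounded projected densities (Remark 1).

## 2 RELATED WORKS

**Rank Axes in Embedding Spaces** The two consistency theorems are due to Anonymous (2027), whose proofs are the only earlier ones we know. We keep four of their ingredients: the population Spearman loss, conditioning on the embedding to average out the noise, the Lipschitz bound given by nonexpansiveness of projections, and the domination of the Spearman loss by the rescaled Fenchel–Young loss. Each is derived again below. We replace their soft-rank approximation and their identification argument, which make up most of their proof. Our last step is the covering argument of Wald (1949).

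**Rank Correlation Estimators** Estimating a linear index from hard ranks goes back to Han (1987) and, for the Spearman criterion, to Cavanagh & Sherman (1998); see also Fan et al. (2019). We borrow from this literature the device of symmetrizing over a pair of observations. Its usual identification condition asks for a covariate with an everywhere positive conditional density. That condition is unavailable here, since the embeddings are bounded and need not have a joint density.

**Differentiable Ranking** Blondel et al. (2020b) express hard ranking as a linear program over the permutahedron, define soft ranking as a projection, and reduce that projection to isotonic regression. Under this reduction, our Lemma 1 is a form of the classical fact that isotonic regression reduces the distance to every monotone target (Robertson et al., 1988). We prove it directly. The expression of a quadratic Fenchel–Young loss as a difference of squared distances is also known (Blondel, 2019; Blondel et al., 2020a).

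**Projections of Measures** Averaging over directions to relate projections to energy integrals is the method of Kaufman (1968). The first half of the proof of Lemma 2 is an elementary bounded-density version of an estimate of Chang & Tolsa (2020, Corollary 3.3), which controls a $1/|x-y|$ energy by the $L^2$ norms of projections. We use the idea but neither result.

## 3 PROPOSED APPROACH

### 3.1 Rank Axis Estimators

The data are embeddings $f_1,\dots,f_n\in\mathbb R^d$ and attributes $a_1,\dots,a_n\in\mathbb R$. A unit vector $v$ gives scores $s(v):=(\langle v,f_i\rangle)_{i\le n}$. Let $t^{(n)}$ be the vector of increasing ranks of the attributes, and let $\mathcal P(n)$ be the convex hull of the permutations of $(1,\dots,n)$. For $l_n>0$, the soft rank is

$$r_n(s):=\operatorname*{arg\,min}_{y\in\mathcal P(n)}\Big\{\frac{l_n}{2}\|y\|_2^2-\langle s,y\rangle\Big\}. \tag{1}$$

The Spearman and Fenchel–Young losses are

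$$L_n^{\mathrm{Sp}}(v):=\frac1{n^3}\big\|r_n(s(v))-t^{(n)}\big\|_2^2, \tag{2}$$

$$L_n^{\mathrm{FY}}(v):=\frac1n\sup_{y\in\mathcal P(n)}\Big\{\langle s(v),y-t^{(n)}\rangle-\frac{l_n}2\|y\|_2^2+\frac{l_n}2\|t^{(n)}\|_2^2\Big\}. \tag{3}$$

### 3.2 Consistency

We keep the numbering of the assumptions in Anonymous (2027). Below, $f$ has the common law $P_f$ of the embeddings.

**(A4)** Each projection $\langle v,f\rangle$, $v\in\mathbb S^{d-1}$, has a density bounded by the same constant $K$.

**(A5)** $l_n=1/(Kn)$.

**(A6)** The $f_i$ are i.i.d. with compactly supported law $P_f$, and $a_i=\langle v^*,f_i\rangle+\varepsilon_i$ for some $v^*\in\mathbb S^{d-1}$. The errors $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma\ge0$, and are independent of the embeddings.

The original statements also assume that the projected distribution functions are strictly increasing on their supports (A1), that the quantile functions are continuous (A2), and that the order statistics approach the quantiles uniformly (A3). We use none of these.

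**Theorem 1** (Spearman loss). *Assume (A4)–(A6). With probability one, every sequence of minimizers $\hat v_n$ of $L_n^{\mathrm{Sp}}$ over $\mathbb S^{d-1}$ converges to $v^*$.*

**Theorem 2** (Fenchel–Young loss). *Assume (A4)–(A6) and $\sigma=0$. With probability one, every sequence of minimizers $\hat v_n$ of $L_n^{\mathrm{FY}}$ over $\mathbb S^{d-1}$ converges to $v^*$.*

Section A.1 contains the complete proofs. Table 1 shows what takes the place of each part of the earlier argument.

Table 1: The two proofs compared. Lemma numbers in the middle column are those of Anonymous (2027).

| Task | Earlier proof | This proof |
|---|---|---|
| Soft ranks approach population ranks | Quantile grid, an exactness criterion for soft ranks, and (A1)–(A3) (Lemmas 1, 4) | One rearrangement inequality and Glivenko–Cantelli |
| $v^*$ minimizes the population loss | Two cited theorems on comonotonicity (Lemmas 3, 6) | Exchange of two samples |
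| No other axis does | Differentiability of monotone functions and Lebesgue's differentiation theorem (Lemma 2) | Tonelli and the harmonic series |
| Minimizers converge | Arzelà–Ascoli and a cited M-estimation theorem (Lemma 5) | A cover by balls |
| Fenchel–Young loss | A second population analysis (Lemmas 7–9) | The same rearrangement bound |

**Remark 1** (Unbounded embeddings and general noise). Both theorems remain true if compact support is weakened to $\mathbb E\|f\|_2^2<\infty$. Theorem 1 also allows the errors to have any common distribution. In particular, the results cover the design $f\sim N(0,I_d)$, which Anonymous (2027) use in their simulations but which (A6) excludes. Section A.2 gives the two small changes needed.

## 4 CONCLUSION

The bound on the projected densities does both jobs in rank axis recovery. It makes soft ranks at least as accurate as hard ranks, and it forces distinct axes to disagree on some pairs. The consistency theorems follow from these facts and the classical laws of large numbers.

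Like the original theorems, ours concern global minimizers in fixed dimension, tie $l_n$ to a density bound, and give no rate for $\hat v_n$. We have not revisited the separate results of Anonymous (2027) on stationarity of gradient iterations.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

## A APPENDIX

### A.1 Consistency Proofs

**Notation** On $\mathbb R^n$ use the inner product $\langle x,y\rangle_n:=n^{-1}\sum_i x_iy_i$ and its norm $\|\cdot\|_n$. Write the normalized soft, hard and target ranks as

$$\rho(v):=r_n(s(v))/n,\qquad h(v):=\operatorname{rank}(s(v))/n,\qquad \tau:=t^{(n)}/n.$$

All three lie in the convex set $C_n:=\mathcal P(n)/n$. Completing the square in (1) and using (A5) shows that $\rho(v)$ is the point of $C_n$ nearest to $Ks(v)$.

Let $(f,A)$ be a generic observation, with $A=\langle v^*,f\rangle+\varepsilon$. Let $F_v$ and $F_A$ be the distribution functions of $\langle v,f\rangle$ and $A$. Both variables have densities, so

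$$U_v:=F_v(\langle v,f\rangle)\qquad\text{and}\qquad T:=F_A(A)$$

are uniform on $(0,1)$. Their sample values form the population rank vectors $u(v):=(F_v(s_i(v)))_{i\le n}$ and $\theta:=(F_A(a_i))_{i\le n}$. We work with the square roots of the empirical and population losses,

$$D_n(v):=\|\rho(v)-\tau\|_n=L_n^{\mathrm{Sp}}(v)^{1/2},\qquad D(v):=\big(\mathbb E(U_v-T)^2\big)^{1/2}.$$

Finally, let $f'$ be an independent copy of $f$ and put $X_v:=\langle v,f-f'\rangle$. For each fixed $v$, (A4) gives $X_v\neq0$ a.s.

**Preliminary Technical Lemmas**

**Lemma 1** (Soft ranks are at least as accurate as hard ranks). *Assume (A4) and (A5). Fix $v$, drop it from the notation, and suppose that the scores are distinct. Then*

$$0\le\|Ks-h\|_n^2-\|Ks-\rho\|_n^2\le\|u-h\|_n^2-\|u-\rho\|_n^2. \tag{4}$$

*In particular, $\|\rho-u\|_n\le\|h-u\|_n$.*

*Proof.* The first inequality holds because $\rho$ is the point of $C_n$ nearest to $Ks$. After expanding the squares, the second reads

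$$\langle Ks-u,\rho\rangle_n\le\langle Ks-u,h\rangle_n.$$

By (A4), $x\mapsto Kx-F_v(x)$ is nondecreasing, so the entries of $Ks-u$ are in the same weak order as those of $h$. By the rearrangement inequality, $h$ maximizes $\langle Ks-u,\cdot\rangle_n$ among all permutations of $h$. It therefore also maximizes it over their convex hull $C_n$, which contains $\rho$. □

**Lemma 2** (Distinct axes disagree on some pairs). *Under (A4), $P(X_vX_{v^*}<0)>0$ for every unit vector $v\ne v^*$.*

*Proof.* Suppose not, and put $W:=X_v+X_{v^*}$. Then $W\ne0$ and $X_v/W\in[0,1]$ a.s.

For $\lambda\in[0,1]$ we have $X_v-\lambda W=\langle z_\lambda,f-f'\rangle$, where $z_\lambda:=(1-\lambda)v-\lambda v^*$. The segment from $v$ to $-v^*$ misses the origin, so $c:=\min_\lambda\|z_\lambda\|_2>0$. By (A4), conditionally on $f'$, the variable $X_v-\lambda W$ has density at most $K/c$.

Let $\delta>0$. The set of $\lambda\in[0,1]$ with $|\lambda-X_v/W|\le\delta/|W|$ has length at least $\min(1,\delta/|W|)$. Hence, by Tonelli's theorem,

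$$\mathbb E\min\Big(1,\frac{\delta}{|W|}\Big)\le\int_0^1P\big(|X_v-\lambda W|\le\delta\big)\,d\lambda\le\frac{2K\delta}{c}.$$

Divide by $\delta$ and let $\delta\downarrow0$. Monotone convergence gives $\mathbb E[1/|W|]\le2K/c$.

On the other hand, $W=V-V'$, where $V:=\langle v+v^*,f\rangle$ and $V':=\langle v+v^*,f'\rangle$ are i.i.d. Choose a unit interval that contains $V$ with probability $p>0$. Cut it into $m$ equal parts, with probabilities $p_1,\dots,p_m$. By Cauchy–Schwarz,

$$P\big(|V-V'|\le1/m\big)\ge\sum_{j=1}^m p_j^2\ge\frac{p^2}{m}. \tag{5}$$

Thus $\mathbb E[1/|W|]\ge\sum_{m\ge1}P(1/|W|\ge m)\ge\sum_{m\ge1}p^2/m=\infty$, a contradiction. □

**Proof of Theorem 1**

*Proof.* (Step 1: Pointwise convergence) Fix $v$. Almost surely neither the scores nor the attributes have ties. The entries of $h(v)$ and $\tau$ are then the values of the two empirical distribution functions at the sample points. By the Glivenko–Cantelli theorem, these functions converge uniformly to $F_v$ and $F_A$ a.s., so

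$$\|h(v)-u(v)\|_n\to0\quad\text{and}\quad\|\tau-\theta\|_n\to0\quad\text{a.s.} \tag{6}$$

The triangle inequality and Lemma 1 give

$$\big|D_n(v)-\|u(v)-\theta\|_n\big|\le\|h(v)-u(v)\|_n+\|\tau-\theta\|_n.$$

The strong law of large numbers gives $\|u(v)-\theta\|_n\to D(v)$ a.s. Hence $D_n(v)\to D(v)$ a.s.

(Step 2: Unique minimizer) Put $S:=\langle v^*,f\rangle$, $S':=\langle v^*,f'\rangle$ and $g(x):=\mathbb E F_A(x+\varepsilon)$, so that $\mathbb E[T\mid f]=g(S)$. If $\sigma>0$, then $F_A$ is strictly increasing, and so is $g$. If $\sigma=0$, then $g=F_{v^*}$ is nondecreasing and $g(S),g(S')$ are independent uniform variables. In either case,

$$\operatorname{sgn}\big(g(S)-g(S')\big)=\operatorname{sgn}X_{v^*}\ne0\quad\text{a.s.} \tag{7}$$

For every $v$ we have $\mathbb EU_v^2=1/3$ and $2U_v-1=\mathbb E[\operatorname{sgn}X_v\mid f]$. Therefore

$$\begin{aligned}
D(v)^2-D(v^*)^2&=2\,\mathbb E\big[(U_{v^*}-U_v)\,g(S)\big]\\
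&=\mathbb E\big[(\operatorname{sgn}X_{v^*}-\operatorname{sgn}X_v)\,g(S)\big]\\
&=\tfrac12\,\mathbb E\big[(\operatorname{sgn}X_{v^*}-\operatorname{sgn}X_v)\,(g(S)-g(S'))\big]\\
&=\mathbb E\big[\,|g(S)-g(S')|\,\mathbf 1\{X_vX_{v^*}<0\}\big].
\end{aligned}$$

The third line comes from exchanging $f$ and $f'$, and the fourth from (7). By Lemma 2 and (7), the last expectation is positive whenever $v\ne v^*$.

(Step 3: Convergence of minimizers) Choose $R>0$ with $\|f\|_2\le R$ a.s. Projection onto a closed convex set is 1-Lipschitz, so almost surely, for all $n,v,w$,

$$|D_n(v)-D_n(w)|\le K\|s(v)-s(w)\|_n\le KR\|v-w\|_2. \tag{8}$$

For $v\neq v^*$, put $\Delta_v:=D(v)-D(v^*)>0$, and let $B_v\subset\mathbb S^{d-1}$ be the open ball with center $v$ and radius $\Delta_v/(2KR)$. Countably many of these balls cover $\mathbb S^{d-1}\setminus\{v^*\}$. With probability one, Step 1 holds at $v^*$ and at all their centers. By (8), each of these balls then satisfies

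$$\liminf_{n}\ \inf_{w\in B_v}D_n(w)\ge D(v^*)+\Delta_v/2.$$

On this event, any sequence of unit vectors $v_n$ with

$$\limsup_n D_n(v_n)\le D(v^*) \tag{9}$$

visits each of the balls only finitely often. Its only possible accumulation point is $v^*$, so $v_n\to v^*$ by compactness. Minimizers satisfy (9), because $D_n(\hat v_n)\le D_n(v^*)\to D(v^*)$. □

**Proof of Theorem 2**

*Proof.* Completing the square in (3) gives

$$G_n(v):=\frac{2K}{n}L_n^{\mathrm{FY}}(v)=\|Ks(v)-\tau\|_n^2-\|Ks(v)-\rho(v)\|_n^2.$$

Since $\rho(v)$ is the projection of $Ks(v)$ onto the convex set $C_n$, and $\tau\in C_n$,

$$G_n(v)-D_n(v)^2=2\big\langle Ks(v)-\rho(v),\,\rho(v)-\tau\big\rangle_n\ge0.$$

When $\sigma=0$ we have $\tau=h(v^*)$. So (4) and (6) give

$$D_n(\hat v_n)^2\le G_n(\hat v_n)\le G_n(v^*)\le\|u(v^*)-h(v^*)\|_n^2\to0\quad\text{a.s.}$$

Thus $\hat v_n$ satisfies (9) and converges to $v^*$. □

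### A.2 Details of Remark 1

**Unbounded Embeddings** Compact support was used only in (8). If $\mathbb E\|f\|_2^2<\infty$, take $R^2>\mathbb E\|f\|_2^2$. By the strong law, almost surely $n^{-1}\sum_i\|f_i\|_2^2\le R^2$ for all large $n$. For those $n$, Cauchy–Schwarz gives (8) for all $v,w$, which is all that Step 3 needs.

**General Noise** For any independent noise, $A$ has a density because $S$ does. Normality was therefore used only in (7). Let $\varepsilon'$ be a further independent copy of $\varepsilon$, so that $g(x)=P(S+\varepsilon-\varepsilon'\le x)$. Suppose that $F_{v^*}(x)<F_{v^*}(y)$. For large $m$,

$$g(y)-g(x)\ge P\big(x+\tfrac1m<S\le y-\tfrac1m\big)\,P\big(|\varepsilon-\varepsilon'|\le\tfrac1m\big)>0.$$

The first factor is positive by continuity of $F_{v^*}$. The second is positive by (5), whose proof applies to any two i.i.d. real variables. Since $F_{v^*}(S)\ne F_{v^*}(S')$ a.s., (7) follows.
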